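\documentclass[a4paper,12pt]{article}

\title{\Large A critical time for the global null controllability of stochastic complex Ginzburg-Landau equations without nonlinear damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{indentfirst}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dt}{\,\dd t}
\newcommand{\dx}{\,\dd x}
\newcommand{\dB}{\,\dd B(t)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
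\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\begin{document}
\maketitle

\begin{abstract}
We consider forward and backward stochastic complex Ginzburg-Landau equations on a bounded domain, with Dirichlet conditions and the nonlinearity $-(\alpha+\ii\beta)|y|^py$, where $p>0$, $\alpha\ge0$ and $\beta\neq0$. For $\alpha=0$ this term conserves $|y|$. We show that it nevertheless acts as a damping of order $|y|^{p/2}y$. In every dimension, after time $t$ the $L^2$ norm of an uncontrolled solution is at most $C(1+t^{-2/p})$, whatever the data (in mean square for the forward equation), and the exponent is optimal. The same term screens localized controls: if the remaining terms grow at most linearly, no deterministic state that is nonzero outside the closure of the control region can be driven to zero in arbitrarily short time. We deduce that the global null controllability of bounded data by one control, acting on a non-dense open set, has a positive and finite critical time. For this last result we assume smooth deterministic autonomous coefficients, a linear gain below a spectral threshold, a standard condition for global regularity (automatic for the cubic equation in dimensions one and two) and, in the forward case, a spatially uniform phase noise. The main tool is a virial estimate with finite differences whose step is matched to the amplitude.
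\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Ginzburg-Landau equations, Kerr nonlinearity, universal bound, virial estimate}

\section{Introduction and Main Results}

The complex Ginzburg-Landau equation describes the amplitude of waves near the onset of an oscillatory instability \cite{AK}. Its nonlinearity
$$\cK(y):=-(\alpha+\ii\beta)|y|^py,$$
usually with $p=2$, has two parts. The nonlinear damping $-\alpha|y|^py$ reduces large amplitudes. The nonlinear dispersion, or Kerr term, $-\ii\beta|y|^py$ only rotates the phase. It drops out of every $L^r$ energy identity, so the usual bounds that are independent of the data require $\alpha>0$. In this paper we study global controllability without this requirement. The case of main interest is $\alpha=0$.

Let $G\subset\RR^n$ be a bounded connected open set with smooth boundary $\Gamma$, let $G_0\subset G$ be nonempty and open, and write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. The norm of $L^r(G;\CC)$ is $\|\cdot\|_r$. We fix a real Brownian motion $B$ on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\{\cF_t\}$. A subscript $\mathbb F$ marks spaces of adapted processes, and
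$$\mathcal H_T:=L^2_{\mathbb F}(\Omega;C([0,T];L^2(G;\CC)))\cap L^2_{\mathbb F}(0,T;H^1_0(G;\CC)).$$
A random field is called bounded if it is essentially bounded in all its variables, including $\omega$. The letters $c$ and $C$ stand for positive constants which may vary.

Throughout, $a>0$, $b\in\RR$, $p>0$, $\alpha\geq0$, $\beta\in\RR\setminus\{0\}$, and $\cA y:=\sum_{j,k=1}^n\partial_k(a^{jk}\partial_jy)$. We consider the forward system
\begin{equation}\label{fw}
\left\{\begin{aligned}
&\dd y=\big[(a+\ii b)\cA y+\cK(y)+f(\omega,t,x,y)+\chi_{G_0}h\big]\dt\\
&\qquad\qquad+\big[g(\omega,t,x,y)+\chi_{G_0}H\big]\dB&&\text{in }Q,\\
&y=0&&\text{on }\Sigma,\\
&y(0)=y_0&&\text{in }G,
\end{aligned}\right.
\end{equation}
and the backward system
\begin{equation}\label{bw}
\left\{\begin{aligned}
&\dd y+\big[(a+\ii b)\cA y+\cK(y)+\Upsilon(\omega,t,x,y,Y)+\chi_{G_0}h\big]\dt=Y\dB&&\text{in }Q,\\
&y=0&&\text{on }\Sigma,\\
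&y(T)=y_T&&\text{in }G.
\end{aligned}\right.
\end{equation}
The controls $h$ and $H$ belong to $L^2_{\mathbb F}(0,T;L^2(G_0;\CC))$. All coefficients are progressively measurable. We shall use the following assumptions.
\begin{itemize}
\item[$\bf(H_1)$.] The matrix $A=(a^{jk}(\omega,t,x))$ is real and symmetric, and $s_0I\le A\le s_1I$ for some constants $s_0,s_1>0$.
\item[$\bf(H_2)$.] There are $\mu,\kappa\ge0$ such that
$$|f|\le\mu|y|^{1+p/2}+\kappa(1+|y|),\qquad|g|\le\kappa(1+|y|),\qquad|\Upsilon|\le\mu|y|^{1+p/2}+\kappa(1+|y|+|Y|).$$
\item[$\bf(H_3)$.] The $a^{jk}$ do not depend on $(\omega,t)$ and belong to $C^\infty(\overline G)$. Moreover, there is $r>np/2$ such that
\begin{equation}\label{adm}
r\ge2,\qquad(r-2)|b|<2a\sqrt{r-1}.
\end{equation}
\end{itemize}
The condition on $r$ is a classical sufficient condition for global regularity \cite{DGL}. It holds for every $b$ if $p\le4/n$, and for all $n$ and $p$ if $b=0$. For the cubic equation in dimension three it reads $|b|<2\sqrt2\,a$.

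\begin{remark}\label{sol}
By a solution we mean $y\in\mathcal H_T$, together with $Y\in L^2_{\mathbb F}(0,T;L^2(G;\CC))$ in the backward case, which satisfies the equation in the sense of distributions and has paths in $L^q(Q)$. Here $q=p+2$ if $\alpha>0$, and $q=\max\{p+1,2+p/2\}$ if $\alpha=0$. For $\alpha=0$, $p=2$ and $n\le4$, the last requirement follows from $y\in\mathcal H_T$. Uniqueness in this class is not needed, since our estimates and negative results apply to every solution.
\end{remark}

We call \eqref{fw} {\it globally null controllable at time $T$} if, for every bounded $y_0$, there are controls and a corresponding solution with $y(T)=0$ a.s. For \eqref{bw} we require $y(0)=0$, for every bounded $\cF_T$-measurable $y_T$. A system {\it has critical time $T_*$} if it is globally null controllable at every $T>T_*$ and at no $T<T_*$.

For deterministic semilinear heat equations, global null controllability holds in any time when the nonlinearity is $o(|y|\log^{3/2}|y|)$ \cite{FZ}, and for the nonlinearities $Ky\log^\theta(2+|y|)$ with $\theta<2$ \cite{LB}. A damping of power type prevents it in small time \cite{AT}. For the complex Ginzburg-Landau equation, linear and local results are found in \cite{Fu,RZ}. The closest work is that of Xiao and Zhang \cite{XZ}. They prove local null controllability of the cubic equation from measurable sets, and the failure of global null controllability in small time. They assume $\alpha>0$, and their obstruction is a local energy estimate drawn from the damping.

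For stochastic equations, the linear theory was developed in \cite{TZ,FL}. Globally Lipschitz nonlinearities were treated by Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP} for parabolic equations, and by Zhang, Gao and Yuan \cite{ZGY} for complex Ginzburg-Landau equations. In these papers the forward equation has a second control acting on all of $G$. The authors of \cite{ZGY} ask what happens for superlinear terms, and whether the second control can be localized or removed.

The Kerr term has been studied from other points of view. Physicists have argued, by formal and numerical means, that the phase gradients it creates can arrest growth in the absence of damping \cite{BS,PSKK}. Kuksin \cite{Ku} and Huang and Kuksin \cite{HK} proved that, with Dirichlet conditions and small viscosity, it makes higher Sobolev norms large. We know of no earlier bound for $\alpha=0$ that is independent of the data. Nor do we know of a result deciding whether the control time can then be chosen independently of the data, or arbitrarily small.

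To state our answers, put
$$\lambda_*:=\inf\Big\{\int_GA\nabla v\cdot\nabla\bar v\dx\ :\ v\in H^1_0(G;\CC),\ \|v\|_2=1,\ v=0\text{ in }G_0\Big\}.$$
This number is at least the first Dirichlet eigenvalue of $-\cA$.

\begin{theorem}\label{thF}
Assume $(H_1)$, $(H_3)$ and $G\setminus\overline{G_0}\ne\emptyset$. Let $f=\gamma y$ and $g=\ii\sigma y$, with real constants satisfying $\gamma+\sigma^2/2<a\lambda_*$. Then system \eqref{fw} with $H=0$ has a critical time $T_*\in(0,\infty)$. For all large $T$, the control and the state can be chosen bounded.
\end{theorem}

\begin{theorem}\label{thB}
Assume $(H_1)$, $(H_3)$ and $G\setminus\overline{G_0}\ne\emptyset$. Let $\Upsilon=\gamma y$, with a real constant $\gamma<a\lambda_*$. Then system \eqref{bw} has a critical time $T_*\in(0,\infty)$. For all large $T$, the control and the state $y$ can be chosen bounded.
\end{theorem}

The inequalities $T_*<\infty$ and $T_*>0$ come from the next two theorems. These hold in any dimension, for any $p>0$, and for merely measurable random coefficients.

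\begin{theorem}\label{thU}
Assume $(H_1)$ and $(H_2)$, and let $h=H=0$. There is $\mu_0>0$, depending only on $G,a,b,\beta,p,s_0,s_1$, such that for $\mu\le\mu_0$ the bounds in {\rm(i)} and {\rm(ii)} hold with $C$ independent of $T$, of $\alpha$ and of the data.
\begin{itemize}
\item[\rm(i)] Every solution of \eqref{fw} satisfies $\big(\EE\|y(t)\|_2^2\big)^{1/2}\le C(1+t^{-2/p})$ for $0<t\le T$.
\item[\rm(ii)] Every solution of \eqref{bw} satisfies $\|y(t)\|_2\le C\big(1+(T-t)^{-2/p}\big)$ a.s.\ for $0\le t<T$. If $y$ is bounded and $r$ satisfies \eqref{adm}, the same bound holds for $\|y(t)\|_r$, with $\mu_0$ and $C$ depending also on $r$.
\item[\rm(iii)] The exponent $2/p$ is optimal. For the equation $y_t=\Delta y-\ii\beta|y|^py$ there is $c>0$ such that, for each small $t>0$, some bounded $y_0$ gives $\|y(t)\|_2\ge ct^{-2/p}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thN}
Assume $(H_1)$ and $(H_2)$ with $\mu=0$. Let $y_*\in L^2(G;\CC)$ be deterministic and not almost everywhere zero in $G\setminus\overline{G_0}$. Then there is $T(y_*)>0$ such that, for $T<T(y_*)$ and for all controls, no solution of \eqref{fw} with $y_0=y_*$ satisfies $y(T)=0$ a.s., and no solution of \eqref{bw} with $y_T=y_*$ satisfies $y(0)=0$.
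\end{theorem}

The strategy is as follows. The Kerr term does not enter the balance of the mass $|y|^2$, but it acts as a pressure in the balance of the momentum $\im(\bar y\nabla y)$. This is the basis of the virial and Morawetz identities for nonlinear Schr\"odinger equations \cite{Gl,LS}. With diffusion, those identities contain a term with three derivatives, which the dissipation $|\nabla y|^2$ does not control. We therefore cut $y$ into pieces on which $|y|$ is comparable to a dyadic number $N$, and on each piece we replace the gradient in the momentum by a finite difference of step $N^{-p/2}$. With this step all errors are bounded by the dissipation and by lower order terms, and the pressure leaves the term $|y|^{2+p/2}$. We add a small multiple of the resulting functional to the mass, as one adds a cross term in the theory of hypocoercivity \cite{Vi}. Two choices of weights then give Theorems \ref{thU} and \ref{thN}. A local controllability argument of a known type completes the proofs of Theorems \ref{thF} and \ref{thB}.

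Some remarks follow.

\begin{remark}
For $\alpha=0$, the scaling $y\mapsto\theta y$ shows that $T_*$ does not change when $\beta$ is multiplied by a positive number. The linear equations obtained for $\alpha=\beta=0$ are null controllable in any time. Thus an arbitrarily weak conservative term imposes a fixed waiting time.
\end{remark}

\begin{remark}
Since $\mu_0$ does not depend on $\kappa$, Theorem \ref{thU} allows any gain $\gamma y+\gamma'|y|^sy$ with $0<s<p/2$. For example, it gives an absorbing ball for $y_t=(a+\ii b)\Delta y+\gamma y-\ii\beta|y|^2y$ for every $\gamma\in\RR$, where the energy identity only gives $\|y(t)\|_2\le e^{\gamma t}\|y_0\|_2$. Under $(H_3)$ the ball can be taken in $L^\infty(G)$; see Theorem \ref{glob}.
\end{remark}

\begin{remark}
The functions $Me^{-\ii\beta M^pt}$, $M>0$, solve $y_t=(a+\ii b)\Delta y-\ii\beta|y|^py$. Hence Theorem \ref{thU} is false for periodic or Neumann conditions. For the same reason, when $\alpha=0$ there is no interior bound of Keller-Osserman type, valid for all local solutions. Such bounds are behind the known obstructions for damped equations. Theorem \ref{loc} replaces them. It also rules out approximate controllability at every time, under the assumptions stated there.
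\end{remark}

\begin{remark}
Theorem \ref{thN} shows that the small-time results of \cite{ZGY} do not extend to the Ginzburg-Landau nonlinearity when all controls act in a non-dense set, even if there is no damping. Some restriction on the noise in Theorem \ref{thF} is to be expected, because one localized control can fail already for a linear equation with space-dependent noise \cite{HL}. We do not treat $\alpha<0$, the time $T=T_*$, or the finiteness of $T_*$ for larger $\gamma$.
\end{remark}

Section 2 contains the virial estimate and the proof of Theorem \ref{thU}. Theorem \ref{thN} is proved in Section 3, and Theorems \ref{thF} and \ref{thB} in Section 4.

\section{Universal bounds for stochastic complex Ginzburg-Landau equations}
\subsection{A new weighted virial estimate}

Both systems have the form
\begin{equation}\label{uni}
\dd y=\varsigma\big[(a+\ii b)\cA y+\cK(y)+F\big]\dt+Z\dB,
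\end{equation}
where $(\varsigma,F,Z)$ is $(1,f+\chi_{G_0}h,g+\chi_{G_0}H)$ for \eqref{fw} and $(-1,\Upsilon+\chi_{G_0}h,Y)$ for \eqref{bw}. In this subsection $(H_1)$ and $(H_2)$ hold and $y$ is a solution. Either $r=2$, or $r$ satisfies \eqref{adm} and $y$ is bounded. We extend $y$, $F$ and $Z$ by zero outside $G$. By the Dirichlet condition, $y(t)\in H^1(\RR^n)$ for a.e.\ $(\omega,t)$. We identify $\CC$ with $\RR^2$ and write $D$ for the real differential.

We begin with the form of It\^o's formula that we need.

\begin{lemma}\label{ito}
Let $U\subset\RR^n$ be bounded and open, and let $u$ be an adapted $\RR^d$-valued process with paths in $C([0,T];L^2(U))\cap L^2(0,T;H^1(U))$. Suppose that $\dd u=(\sum_k\partial_kP^k+R)\dt+S\dB$ in $\mathcal D'(U)$, where $P^k$ and $S$ have paths in $L^2((0,T)\times U)$ and $R$ has paths in $L^1((0,T)\times U)$. If $\zeta\in C_c^1(U)$, and $\Psi\in C^2(\RR^d)$ has bounded first and second derivatives, then
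\begin{equation}\label{itof}
\begin{split}
\dd\int_U\zeta\Psi(u)\dx={}&\int_U\Big[-\sum_k\partial_k\big(\zeta D\Psi(u)\big)P^k+\zeta D\Psi(u)R+\tfrac12\zeta D^2\Psi(u)[S,S]\Big]\dx\dt\\
&+\int_U\zeta D\Psi(u)S\dx\dB.
\end{split}
\end{equation}
The formula also holds for every $\zeta\in C^1(\RR^n)$ in the following two cases:
\begin{itemize}
\item[\rm(a)] $U=G$, $u=y$ and $\Psi(z)=|z|^r$;
\item[\rm(b)] $U=G\cap(G+v)$ with $v\in\RR^n$, $u=(y,y(\cdot-v))$ and $\Psi\in C_c^\infty((\CC\setminus\{0\})^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Mollify the equation in $x$, apply the finite-dimensional It\^o formula at each point of the support of $\zeta$, and integrate. This gives \eqref{itof} for the mollified processes $u^\epsilon$. Almost surely, the mollifications of $\nabla u$, $P^k$ and $S$ converge locally in $L^2$, and those of $R$ in $L^1$, while $D\Psi(u^\epsilon)$ and $D^2\Psi(u^\epsilon)$ converge boundedly in measure. So each term converges in probability, and \eqref{itof} follows.

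Let $d_\Gamma$ be the distance to $\Gamma$. Take $\chi_\epsilon\in C_c^\infty(G;[0,1])$ with $\chi_\epsilon=1$ where $d_\Gamma>\epsilon$ and $|\nabla\chi_\epsilon|\le C/\epsilon$. In case (b), use the test function $\zeta\chi_\epsilon\chi_\epsilon(\cdot-v)$. Since $|D\Psi(z,z')|\le C\min\{|z|,|z'|\}$, the terms containing $\nabla\chi_\epsilon$ are at most
$$C\|\nabla y\|_{L^2(Q)}\,\big\|\chi_{\{d_\Gamma\le\epsilon\}}\,y/d_\Gamma\big\|_{L^2(Q)}.$$
This tends to zero by Hardy's inequality, which proves (b).

The same argument applies to $u=y$ whenever $\Psi$ has bounded first and second derivatives and $|D\Psi(z)|\le C|z|$. This proves (a) for bounded $y$. For $r=2$, apply it to $\Psi_k(z)=k\varpi(|z|^2/k)$, where $\varpi$ is smooth, $\varpi(s)=s$ for $s\le1$, and $\varpi$ is constant for $s\ge2$. The bounds $|D\Psi_k(z)|\le C|z|$ and $|D^2\Psi_k|\le C$ are uniform in $k$. Also $|D\Psi_k(y)R|\le C(\alpha|y|^{p+2}+|y||F|)$, because the Kerr term is orthogonal to $y$. This function is integrable by Remark \ref{sol}, so we may let $k\to\infty$.
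\end{proof}

Next we introduce the weights. Fix $m\ge3$ and $\ell\in C^2(\RR^n)$ with $|\nabla\ell|\le1$, and put $\phi:=\max\{\ell,0\}$. Define the processes
\begin{align*}
\cM&=\int_G\phi^m|y|^r\dx,&\cD&=\int_G\phi^m|y|^{r-2}|\nabla y|^2\dx,&\cP&=\alpha\int_G\phi^m|y|^{r+p}\dx,\\
\cR&=\int_G\phi^{m-2}|y|^r\dx,&\cS&=\int_G\phi^m|y|^{r-1}|F|\dx,&\cZ&=\int_G\phi^m|y|^{r-2}|Z|^2\dx.
\end{align*}
All of them are a.s.\ integrable in time. The usual energy estimate reads as follows.

\begin{lemma}\label{mass}
We have $\dd\cM=(\varsigma J_1+J_2)\dt+J_3\dB$, where, for some $c_0>0$,
$$J_1\le-c_0\cD-2\cP+C(\cR+\cS),\qquad\cZ\le J_2\le C\cZ,\qquad|J_3|^2\le C\cM\cZ.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{ito}(a) with $\zeta=\phi^m$. The eigenvalues of the Hessian of $|z|^r$ are $r|z|^{r-2}$ and $r(r-1)|z|^{r-2}$, which gives the bounds on $J_2$. The bound on $J_3$ is the Cauchy-Schwarz inequality. Where $y\ne0$, write $\bar y\nabla y=|y|(u+\ii v)$ with real vectors $u$ and $v$. Then
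\begin{align*}
&\re\big[(a+\ii b)A\nabla y\cdot\nabla(|y|^{r-2}\bar y)\big]\\
&\qquad=|y|^{r-2}\big[a(r-1)Au\cdot u+aAv\cdot v-b(r-2)Au\cdot v\big].
\end{align*}
By \eqref{adm} and $(H_1)$ this is at least $c|y|^{r-2}|\nabla y|^2$. The term containing $\nabla(\phi^m)$ is at most $C\sqrt{\cD\cR}$. The term $\cK(y)+F$ contributes at most $-r\cP+r\cS$. Young's inequality gives the bound on $J_1$.
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{vir}
Let $0<\delta\le p/2$ and $\xi\in C^2(\RR^n;\RR^n)$. There are a function $\Theta:\CC\to[0,\infty)$ and a real functional $\cV=\cV(y)$ such that
\begin{equation}\label{Theta}
c|z|^{r+\delta}-C\le\Theta(z)\le C|z|^{r+\delta},\qquad|\cV|\le C\cM,
\end{equation}
and
\begin{equation}\label{virid}
\dd\cV=\varsigma\Big[\int_G\dv(\phi^m\xi)\,\Theta(y)\dx+E_1\Big]\dt+E_2\dt+E_3\dB,
\end{equation}
where
$$|E_1|\le C(\cD+\cP+\cR+\cS),\qquad|E_2|\le C\cZ,\qquad|E_3|^2\le C\cM\cZ.$$
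The constants here and in Lemma \ref{mass} do not depend on $T$, $\alpha$, $\mu$, $\kappa$, the controls or the solution.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{vir}]
There are five steps.

\medskip\noindent{\bf Step 1: The building blocks.}
Fix $\psi\in C_c^\infty((\frac12,4);[0,1])$ with $\psi=1$ on $[1,2]$. For $N\in\{1,2,4,\dots\}$ and $z,z'\in\CC$, set
\begin{gather*}
W_N(z)=\psi(|z|/N)\,z,\qquad\Psi_N(z,z')=\im\big(W_N(z)\overline{W_N(z')}\big),\\
\Phi_N(z)=p\int_0^{|z|}s^{p+1}\psi^2(s/N)\,\dd s.
\end{gather*}
Let $I_N$ be the indicator function of $\{N/2<|z|<4N\}$, so that $\sum_NI_N\le3$. By scaling,
\begin{gather}
|D^k\Psi_N(z,z')|\le CN^{2-k}I_N(z)I_N(z'),\qquad k=0,1,2,\label{Psi}\\
cN^{p+2}\chi_{\{|z|\ge2N\}}\le\Phi_N(z)\le CN^{p+2}\chi_{\{|z|>N/2\}}.\label{Phi}
\end{gather}
Put
$$\rho=\rho_N:=N^{-p/2},\qquad\phi_N:=\max\{\ell-\rho,0\},\qquad X_N=(X_N^1,\dots,X_N^n):=\phi_N^m\xi.$$
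Since $|\nabla\ell|\le1$, we have $\phi_N(x)\le\phi(x')$ whenever $|x-x'|\le\rho$. Hence
\begin{equation}\label{X}
|\nabla^kX_N(x)|\le C\phi^{m-k}(x')\qquad\text{for }x'\in G,\ |x-x'|\le\rho,\ k=0,1,2.
\end{equation}
Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$. When $N$ and $j$ are fixed we write $y'=y(\cdot-\rho e_j)$, and we define
$$V_N^j:=\int_{\RR^n}X_N^j\,\Psi_N(y,y')\dx.$$

\medskip\noindent{\bf Step 2: A pointwise inequality.}
Since $W_N(e^{\ii\theta}z)=e^{\ii\theta}W_N(z)$ for real $\theta$, we have
\begin{equation}\label{rot}
D\Psi_N(z,z')\big(-\ii\beta|z|^pz,\,-\ii\beta|z'|^pz'\big)=-\beta L_N(z,z'),
\end{equation}
where
$$L_N(z,z'):=(|z|^p-|z'|^p)\re\big(W_N(z)\overline{W_N(z')}\big).$$
Put $\Pi_N(z):=\big(W_N(z),\,\min\{\max\{|z|,N/2\},4N\}\big)\in\CC\times\RR$. We claim that $L_N$ is an exact difference up to a quadratic error:
\begin{equation}\label{comm}
\big|L_N(z,z')-\Phi_N(z)+\Phi_N(z')\big|\le CN^p\,|\Pi_N(z)-\Pi_N(z')|^2\qquad\text{for all }z,z'\in\CC.
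\end{equation}
Both sides scale like $N^{p+2}$, so we may take $N=1$. Let $s,s'\in[\frac12,4]$ be the last components of $\Pi_1(z)$ and $\Pi_1(z')$, and put $w(\tau)=\tau^2\psi^2(\tau)$. Then
$$\Phi_1(z)-\Phi_1(z')=\int_{s'}^sp\tau^{p-1}w(\tau)\,\dd\tau.$$
Suppose first that $|z|$ and $|z'|$ both lie in $[\frac12,4]$. Then $s=|z|$, $s'=|z'|$ and
$$L_1(z,z')=\int_{s'}^sp\tau^{p-1}\,\frac{w(s)+w(s')-|W_1(z)-W_1(z')|^2}{2}\,\dd\tau.$$
Since $w$ is Lipschitz, \eqref{comm} follows. Otherwise we may assume by symmetry that $|z|\notin[\frac12,4]$. Then $L_1(z,z')=0$ and $w(s)=0$, so $|\Phi_1(z)-\Phi_1(z')|\le C|s-s'|^2$. This proves \eqref{comm}.

\medskip\noindent{\bf Step 3: It\^o's formula for one block.}
By Lemma \ref{ito}(b), \eqref{uni} and \eqref{rot},
\begin{equation}\label{block}
\dd V_N^j=\varsigma\Big[-\beta\int_{\RR^n}X_N^jL_N(y,y')\dx+A_1\Big]\dt+A_2\dt+A_3\dB.
\end{equation}
The integral may be taken over $\RR^n$, because $L_N(y,y')=0$ outside $G\cap(G+\rho e_j)$. The term $A_2$ is the It\^o correction, and $A_1$ collects the contributions of $(a+\ii b)\cA y$, $-\alpha|y|^py$ and $F$. By \eqref{Psi} and \eqref{X}, the integrand of $A_1$ at $x$ is bounded by $C\big(\mathcal I(x)+\mathcal I(x-\rho e_j)\big)$, where
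$$\mathcal I=I_N(y)\Big[\phi^m|\nabla y|^2+N\phi^{m-1}|\nabla y|+N\phi^m\big(\alpha|y|^{p+1}+|F|\big)\Big].$$
The other terms are bounded in the same way. We obtain
\begin{equation}\label{As}
\begin{gathered}
|A_1|\le C\int_GI_N(y)\Big[\phi^m|\nabla y|^2+N^2\phi^{m-2}+N\phi^m\big(\alpha|y|^{p+1}+|F|\big)\Big]\dx,\\
|A_2|\le C\int_GI_N(y)\phi^m|Z|^2\dx,\qquad|A_3|\le CN\int_GI_N(y)\phi^m|Z|\dx,\\
|V_N^j|\le CN^2\int_GI_N(y)\phi^m\dx.
\end{gathered}
\end{equation}

\medskip\noindent{\bf Step 4: The Kerr term.}
We replace $L_N(y,y')$ in \eqref{block} by $\Phi_N(y)-\Phi_N(y')$. Since $y\in H^1(\RR^n)$, we have $|\nabla\Pi_N(y)|\le CI_N(y)|\nabla y|$ a.e.\ in $\RR^n$. By \eqref{comm}, the Cauchy-Schwarz inequality and \eqref{X}, the error is at most
\begin{equation}\label{err1}
\begin{split}
&CN^p\rho\int_0^\rho\int_{\RR^n}|X_N^j(x)|\,|\partial_j\Pi_N(y)|^2(x-se_j)\dx\,\dd s\\
&\qquad\le CN^p\rho^2\int_GI_N(y)\phi^m|\nabla y|^2\dx.
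\end{split}
\end{equation}
The step $\rho$ was chosen so that $N^p\rho^2=1$.

For the main part, a change of variables and $\Phi_N(0)=0$ give
$$-\int_{\RR^n}X_N^j\big[\Phi_N(y)-\Phi_N(y')\big]\dx=\int_G\big[X_N^j(x+\rho e_j)-X_N^j(x)\big]\Phi_N(y)\dx.$$
Since $\phi_N\le\phi\le\phi_N+\rho$, we have $|\dv X_N-\dv(\phi^m\xi)|\le C\rho\,\phi^{m-2}$ in $G$. Together with Taylor's formula and \eqref{X}, this yields
$$\Big|\sum_{j=1}^n\big[X_N^j(x+\rho e_j)-X_N^j(x)\big]-\rho\dv(\phi^m\xi)(x)\Big|\le C\rho^2\phi^{m-2}(x),\qquad x\in G.$$
Using \eqref{Phi} and \eqref{err1}, we conclude that
\begin{equation}\label{kerr}
\begin{split}
&\Big|-\sum_{j=1}^n\int_{\RR^n}X_N^jL_N(y,y')\dx-N^{-p/2}\int_G\dv(\phi^m\xi)\Phi_N(y)\dx\Big|\\
&\qquad\le C\int_G\Big[I_N(y)\phi^m|\nabla y|^2+N^2\phi^{m-2}\chi_{\{|y|>N/2\}}\Big]\dx.
\end{split}
\end{equation}

\medskip\noindent{\bf Step 5: Summation.}
Define
$$\cV:=\frac1\beta\sum_NN^{r-2+\delta-p/2}\sum_{j=1}^nV_N^j,\qquad\Theta:=\sum_NN^{r-2+\delta-p}\,\Phi_N.$$
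The bounds on $\Theta$ follow from \eqref{Phi} by summing geometric series. Since $\delta\le p/2$, the weights in $\cV$ are at most $N^{r-2}/|\beta|$. Moreover,
$$\sum_NN^kI_N(z)\le C|z|^k\quad(0\le k\le r),\qquad\sum_NN^r\chi_{\{|z|>N/2\}}\le C|z|^r.$$
Now sum \eqref{block}, \eqref{As} and \eqref{kerr} with these weights. This gives the stated bounds on $\cV$, $E_1$ and $E_2$, as well as $|E_3|\le C\int_G\phi^m|y|^{r-1}|Z|\dx\le C\sqrt{\cM\cZ}$.

The same bounds hold for the sums of absolute values, and $\Theta(y)\in L^1(Q)$ a.s. Hence the drift series converge a.s.\ in $L^1(0,T)$, and the series for $E_3$ converges a.s.\ in $L^2(0,T)$. This justifies \eqref{virid} and completes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{thU}}

\begin{proof}[\bf Proof of Theorem \ref{thU}]
{\bf Step 1: A differential inequality.}
Let $r$ be as in Section 2.1. Take $\ell\equiv1$, $m=3$, $\xi(x)=-x/n$ and $\delta=p/2$. Then $\cR=\cM=\|y\|_r^r$ and $\dv(\phi^m\xi)=-1$. Put $\cE=\cM+\epsilon\cV$. By Lemma \ref{mass} and Theorem \ref{vir}, we can fix $\epsilon>0$ so small that $\cM/2\le\cE\le2\cM$ and
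$$\dd\cE=(\varsigma K_1+K_2)\dt+K_3\dB,$$
where
$$K_1\le-c_1\int_G|y|^{r+p/2}\dx+C_1(1+\cM+\cS),\qquad\tfrac12\cZ\le K_2\le C\cZ,\qquad|K_3|^2\le C\cM\cZ.$$
The constants $c_1$ and $C_1$ do not depend on $\alpha$, $\mu$ or $\kappa$. Set $\mu_0=c_1/(2C_1)$. By $(H_2)$,
$$\cS\le\mu_0\int_G|y|^{r+p/2}\dx+C(1+\cM)+\kappa\sqrt{\cM\cZ}.$$
The drift of $\varsigma\cE$ is $K_1+\varsigma K_2$. In the forward case, $\cZ\le C(1+\cM)$. In the backward case, $C_1\kappa\sqrt{\cM\cZ}-K_2\le C\cM$. In both cases H\"older's and Young's inequalities give
\begin{equation}\label{ode}
\varsigma\,\dd\cE\le\big(C-c\,\cE^{1+\theta}\big)\dt+\varsigma K_3\dB,\qquad\theta:=\frac p{2r}.
\end{equation}
The stochastic integral is a martingale, since $\big(\sup_t\cM\int_0^T\cZ\dt\big)^{1/2}$ has finite expectation.

\medskip\noindent{\bf Step 2: Proof of (i) and (ii).}
In the forward case put $e(s)=\EE\,\cE(s)$. In the backward case fix $t<T$ and an event $O\in\cF_t$ of positive probability, and put $e(s)=\EE[\cE(T-s)\mid O]$ for $0\le s\le T-t$. In either case $e$ is continuous, and \eqref{ode} and Jensen's inequality give
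$$e(s'')-e(s')\le\int_{s'}^{s''}\big(C-c\,e(s)^{1+\theta}\big)\,\dd s\qquad\text{for all }s'<s''.$$
For a large constant $C'$, the function $C'(1+s^{-1/\theta})$ is a supersolution of the corresponding differential equation, and it is infinite at $s=0$. Hence $e(s)\le C'(1+s^{-2r/p})$. This proves (i). In the backward case take $s=T-t$. Since $O\in\cF_t$ is arbitrary, the bound holds for $\cE(t)$ almost surely, which proves (ii).

\medskip\noindent{\bf Step 3: Proof of (iii).}
We may assume that $[-2R,2R]^n\subset G$. Let $y$ be the solution with constant initial value $M>0$. Since $|y|^2$ is a subsolution of the heat equation, $y$ is global and $|y|\le M$. Put $k=M^{p/2}$ and $v=|y-Me^{-\ii\beta M^pt}|^2$. Then $v(0)=0$, $v\le4M^2$, and $v_t-\Delta v\le C_2k^2v$ with $C_2=2|\beta|(p+1)$. By the maximum principle in the cube $(-2R,2R)^n$,
$$v(t,x)\le8M^2e^{(C_2+1)k^2t-2kR}\sum_{j=1}^n\cosh(kx_j).$$
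Take $t=R/(2(C_2+1)k)$. In $(-R,R)^n$ we get $v\le8nM^2e^{-kR/2}$, which is at most $M^2/4$ for large $M$. Thus $|y(t)|\ge M/2$ in this cube. Since $M$ is a constant multiple of $t^{-2/p}$, (iii) follows.
\end{proof}

\section{Lack of controllability in small time}
\subsection{An interior estimate independent of the controls}

\begin{theorem}\label{loc}
Assume $(H_1)$ and $(H_2)$ with $\mu=0$. Let $U_1\subset\subset U\subset G\setminus G_0$ be concentric open balls. There is $C>0$, independent of $T$, of the data and of the controls, such that every solution of \eqref{fw} or \eqref{bw} satisfies
$$\sup_{0\le t\le T}\EE\int_{U_1}|y(t)|^2\dx+\EE\int_0^T\!\!\int_{U_1}\big(|\nabla y|^2+|Z|^2\big)\dx\dt\le Ce^{CT}\Big(1+\EE\int_U|y_*|^2\dx\Big).$$
Here $Z$ is as in \eqref{uni}, and $y_*$ stands for $y_0$ or $y_T$, respectively.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{loc}]
{\bf Step 1: The weights.}
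We may assume that $U=\{|x|<R\}$. In Section 2.1 take
$$r=2,\quad\delta=\min\Big\{\frac p2,\frac2n\Big\},\quad m=2+\frac4\delta,\quad\ell(x)=\sqrt{1+R^2}-\sqrt{1+|x|^2},\quad\xi(x)=x.$$
Then $\{\phi>0\}=U$, so the controls appear neither in $\cS$ nor, in the forward case, in $\cZ$. There is a ball $U_2\subset\subset U$ such that
$$\dv(\phi^m\xi)=\phi^{m-1}\Big(n\phi-\frac{m|x|^2}{\sqrt{1+|x|^2}}\Big)\le-\phi^m+C\chi_{U_2}.$$
Since $\delta\le2/n$ and $\phi$ is bounded below on $U_2$, the Gagliardo-Nirenberg inequality gives
$$\int_{U_2}|y|^{2+\delta}\dx\le C\|y\|_{L^2(U_2)}^\delta\|y\|_{H^1(U_2)}^2\le C\cM^{\delta/2}(\cM+\cD).$$
Put $w:=(1+\cM)^{-\delta/2}\le1$. By \eqref{Theta} and the last two displays,
\begin{equation}\label{good}
w\int_G\dv(\phi^m\xi)\Theta(y)\dx\le-c\,w\int_G\phi^m|y|^{2+\delta}\dx+C(1+\cM+\cD).
\end{equation}
Next, let $\eta>0$. Where $\eta w\phi^2|y|^\delta\ge1$, we have $\phi^{m-2}|y|^2\le\eta w\phi^m|y|^{2+\delta}$. Elsewhere, by the choice of $m$, we have $\phi^{m-2}|y|^2\le(\eta w)^{-2/\delta}=\eta^{-2/\delta}(1+\cM)$. Therefore
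\begin{equation}\label{absorb}
\cR\le\eta\,w\int_G\phi^m|y|^{2+\delta}\dx+C\eta^{-2/\delta}(1+\cM).
\end{equation}

\medskip\noindent{\bf Step 2: A closed linear inequality.}
Put
$$\cE:=1+\cM+\epsilon\,(1+\cM)^{-\delta/2}\,\cV,$$
and regard $\cE$ as a function of $(\cM,\cV)$. Recall that $|\cV|\le C\cM$. For small $\epsilon$, both $\cE/(1+\cM)$ and $\partial_\cM\cE$ lie in $[\frac12,2]$. Also $\partial_\cV\cE=\epsilon w$, and all second derivatives of $\cE$ are at most $C\epsilon/(1+\cM)$ in absolute value. The quadratic variations of $\cM$ and $\cV$ have densities at most $C\cM\cZ$. Thus It\^o's formula, Lemma \ref{mass} and Theorem \ref{vir} give, for small $\epsilon$,
$$\dd\cE=(\varsigma K_1+K_2)\dt+K_3\dB,\qquad\tfrac14\cZ\le K_2\le C\cZ,\qquad|K_3|^2\le C\cM\cZ.$$
By \eqref{good},
$$K_1\le-\Big(\frac{c_0}2-C\epsilon\Big)\cD-(1-C\epsilon)\cP-c\,\epsilon w\int_G\phi^m|y|^{2+\delta}\dx+C(1+\cM+\cR+\cS).$$
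Fix $\epsilon$ small, and then use \eqref{absorb} with $\eta$ small. Since $\mu=0$, we have $\cS\le C(1+\cM)+\kappa\sqrt{\cM\cZ}$. It follows that
$$K_1\le-\frac{c_0}4\cD+\frac18\cZ+C\cE.$$
In the forward case $\cZ\le C\cE$, and in the backward case $-K_2\le-\cZ/4$. In both cases we arrive at
$$\varsigma\,\dd\cE+c(\cD+\cZ)\dt\le C\cE\dt+\varsigma K_3\dB.$$
As before, the stochastic integral is a martingale. Take expectations and apply Gronwall's inequality, starting from $0$ if $\varsigma=1$ and from $T$ if $\varsigma=-1$. Since $\phi$ is bounded below on $U_1$, the theorem follows.
\end{proof}

\subsection{The proof of Theorem \ref{thN}}

\begin{proof}[\bf Proof of Theorem \ref{thN}]
Choose concentric balls $U_1\subset\subset U\subset G\setminus\overline{G_0}$ and a real $\zeta\in C_c^\infty(U_1)$ such that $\int_G\zeta y_*\dx\ne0$. Let $T\le1$, and suppose that some solution joins $y_*$ to zero in time $T$. By Theorem \ref{loc},
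\begin{equation}\label{grad}
\EE\int_0^T\!\!\int_{U_1}\big(|\nabla y|^2+|Z|^2\big)\dx\dt\le C.
\end{equation}
In this proof $C$ may depend on $y_*$ and $\alpha$, but not on $T$ or on the controls.

Take $\Xi\in C_c^\infty(\CC;\CC)$ with $\Xi(z)=z$ for $|z|\le1$, and put $\Xi_K(z)=K\Xi(z/K)$ for $K\ge1$. Then $|D\Xi_K(z)|\le C\chi_{\{|z|\le CK\}}$ and $|D^2\Xi_K|\le C/K$. Apply Lemma \ref{ito} to the real and imaginary parts of $\Xi_K$, and take expectations. The state equals $y_*$ at one end of $[0,T]$ and vanishes at the other. Hence, by \eqref{grad},
\begin{align*}
\Big|\int_G\zeta\,\Xi_K(y_*)\dx\Big|&\le C\,\EE\int_0^T\!\!\int_{U_1}\Big[|\nabla y|+|Z|+\frac{|\nabla y|^2+|Z|^2}K+K^{p+1}\Big]\dx\dt\\
&\le C\big(\sqrt T+K^{-1}+TK^{p+1}\big).
\end{align*}
Choose $K=T^{-1/(p+2)}$. As $T\to0$, the right-hand side tends to zero, while the left-hand side tends to $|\int_G\zeta y_*\dx|>0$. So $T$ is bounded below by a positive number which does not depend on the controls.
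\end{proof}

\section{Controllability in a time independent of the data}

In this section $(H_1)$ and $(H_3)$ hold, and $r$ is the exponent in $(H_3)$. For a random function $\eta$ we write $[\eta]_q:=\operatorname{ess\,sup}_\omega\|\eta\|_q$. Let $S(t)=e^{t(a+\ii b)\cA}$, with Dirichlet conditions. We use three known facts.

First, the kernel of $S(t)$ is bounded in modulus by $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$; see \cite[Section 3.4]{Da} or \cite[Chapters 6 and 7]{Ou}. So there is $C_0\ge1$ such that
\begin{equation}\label{smooth}
\|S(t)v\|_\infty\le C_0t^{-n/(2q)}\|v\|_q,\qquad t>0,\quad2\le q\le\infty.
\end{equation}

Second, let $\mathcal N(\omega,t,x,y)$ be progressively measurable and uniformly Lipschitz in $y$, with $\mathcal N(\cdot,0)$ square integrable. Let $\eta\in L^2_{\cF_{t_1}}(\Omega;L^2(G;\CC))$. Then the Dirichlet problem for $\dd y+[(a+\ii b)\cA y+\mathcal N(y)]\dt=Y\dB$ with $y(t_1)=\eta$ has a unique solution in $\mathcal H_{t_1}\times L^2_{\mathbb F}(0,t_1;L^2(G;\CC))$; see \cite[Chapter 4]{LZ}. It satisfies
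\begin{equation}\label{duh}
y(t)=\EE\Big[S(t_1-t)\eta+\int_t^{t_1}S(s-t)\mathcal N(y(s))\,\dd s\ \Big|\ \cF_t\Big].
\end{equation}
To {\it truncate a nonlinearity at $M$} means to compose it with the projection of $\CC$ onto $\{|z|\le M\}$.

Third, let $P_\Lambda$ be the spectral projector of $-\cA$ for the eigenvalues not exceeding $\Lambda$. The Lebeau-Robbiano spectral inequality \cite{LR,LLR} states that
\begin{equation}\label{spec}
\|v\|_2^2\le Ce^{C\sqrt\Lambda}\int_{G_0}|v|^2\dx\qquad\text{for all $v$ in the range of }P_\Lambda.
\end{equation}

\subsection{A pointwise bound and local controllability for the backward equation}

\begin{theorem}\label{glob}
Let $h=0$. Suppose that $\Upsilon$ does not depend on $Y$, is locally Lipschitz in $y$ uniformly in $(\omega,t,x)$, and satisfies $(H_2)$ with $\mu\le\mu_0$, where $\mu_0$ corresponds to $r$ in Theorem \ref{thU}. Then for every bounded $y_T$, system \eqref{bw} has a unique solution with $y$ bounded. Moreover,
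$$[y(t)]_\infty\le M_*\qquad\text{for }0\le t\le T-2,$$
where $M_*$ does not depend on $T$ or $y_T$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{glob}]
Uniqueness follows by truncating $\mathcal N:=\cK+\Upsilon$ at a common bound for two solutions.

\medskip\noindent{\bf Step 1.}
Let $M\ge1$ and $[y(t_1)]_\infty\le M$. Solve the equation backward from $t_1$, with $\mathcal N$ truncated at $2C_0M$, over a time $\tau_M:=c_2M^{-p}$. If $t_1<\tau_M$, stop at time $0$. The integral in \eqref{duh} is bounded by $C\tau_MM^{p+1}$, which is at most $M/4$ for a small constant $c_2$. Hence $|y|\le2C_0M$, and $y$ solves the original equation on this interval. By \eqref{smooth},
$$[y(t_1-\tau_M)]_\infty\le CM^{np/(2r)}[y(t_1)]_r+M/4.$$
Since $np<2r$, for each $R>0$ there is $M_0(R)\ge1$ such that
\begin{equation}\label{half}
[y(t_1)]_r\le R,\quad[y(t_1)]_\infty\le M,\quad M\ge M_0(R)\quad\Longrightarrow\quad[y(t_1-\tau_M)]_\infty\le M/2.
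\end{equation}

\medskip\noindent{\bf Step 2.}
Step 1 gives a bounded solution on some interval $[T-\tau,T]$. The proof of Theorem \ref{thU}(ii) applies on any interval $[t_0,T]$. So every bounded continuation satisfies $[y(t)]_r\le R_1$ for $t\le T-\tau$, with a fixed $R_1$. Choose $M\ge\max\{M_0(R_1),[y(T-\tau)]_\infty\}$. By \eqref{half}, Step 1 can be repeated with this $M$ until time $0$ is reached.

\medskip\noindent{\bf Step 3.}
Let $T\ge2$. For $t\le T-1$, Theorem \ref{thU}(ii) gives $[y(t)]_r\le R_*$, with $R_*$ independent of $T$ and $y_T$. Fix $M_1\ge M_0(R_*)$ so large that $\sum_{j\ge0}\tau_{2^jM_1}\le1$. We have $[y(T-1)]_\infty\le2^JM_1$ for some integer $J\ge0$. After $J$ applications of \eqref{half}, which take a total time at most $1$, the bound has fallen to $M_1$. From then on we apply Step 1 with $M=M_1$. This proves the theorem with $M_*=2C_0M_1$.
\end{proof}

The next proof combines two known devices. One is the Lebeau-Robbiano iteration, a variant of which is applied to the deterministic cubic equation in \cite{XZ}. The other is to make a pathwise control adapted by taking conditional expectations; see \cite{LW}, and \cite{Liu} for a related duality argument.

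\begin{theorem}\label{small}
Let $\Upsilon=\gamma y$ with $\gamma\in\RR$, and let $T=1$. There is $\epsilon_0>0$ such that, whenever $[y_T]_\infty\le\epsilon_0$, some bounded adapted control $h$ gives a solution of \eqref{bw} with $y$ bounded and $y(0)=0$. If $y_T$ is deterministic, so are $h$ and $y$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{small}]
Put $S_\gamma(t)=e^{\gamma t}S(t)$. Formula \eqref{duh} holds with $S_\gamma$ in place of $S$ and $\mathcal N=\cK+\chi_{G_0}h$, once $\cK$ is truncated.

\medskip\noindent{\bf Step 1: A linear deterministic control.}
Let $0<\tau\le1$, $L\ge1$ and $\Lambda=L^2/\tau^2$. By \eqref{spec}, the operator $\mathcal G=P_\Lambda\chi_{G_0}P_\Lambda$ is invertible on the range of $P_\Lambda$, with $\|\mathcal G^{-1}\|\le Ce^{CL/\tau}$. For $\eta\in L^\infty(G;\CC)$ and $0\le s\le\tau$, set
$$k(s)=-\frac2\tau\chi_{(0,\tau/2)}(s)\,\mathcal G^{-1}S_\gamma(s)P_\Lambda\eta,\qquad u(s)=S_\gamma(s)\eta+\int_0^sS_\gamma(s-s')\chi_{G_0}k(s')\,\dd s'.$$
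Then $P_\Lambda u(\tau/2)=0$. Hence $\|u(3\tau/4)\|_2\le Ce^{-a\Lambda\tau/4}\|u(\tau/2)\|_2$, and \eqref{smooth} gives $\|u(\tau)\|_\infty\le C\tau^{-n/4}\|u(3\tau/4)\|_2$. On the range of $P_\Lambda$ we have $\|v\|_\infty\le C\Lambda^{n/4}\|v\|_2$, by \eqref{smooth} with $t=1/\Lambda$. So there is $C_3$, independent of $L$ and $\tau$, such that
\begin{equation}\label{lin}
\|k(s)\|_\infty+\|u(s)\|_\infty\le e^{C_3L/\tau}\|\eta\|_\infty,\qquad\|u(\tau)\|_\infty\le e^{(C_3L-aL^2/4)/\tau}\|\eta\|_\infty.
\end{equation}

\medskip\noindent{\bf Step 2: One nonlinear stage.}
Put $R=L^{3/2}$, $\vartheta=1+p/2$ and $\varepsilon=e^{-(R-C_3L)/\tau}$. Let $t_1\ge\tau$, and let $\eta=y(t_1)$ be $\cF_{t_1}$-measurable with $[\eta]_\infty\le e^{-R/\tau}$. Define $k$ and $u$ from $\eta$ for each $\omega$. On $[t_1-\tau,t_1]$ use the control
$$h(t)=\EE[k(t_1-t)\mid\cF_t].$$
It is obtained by applying deterministic linear operators to the martingale $\EE[\eta\mid\cF_t]$, so it is progressively measurable. By \eqref{lin}, $|h|\le\varepsilon$ and $|u|\le\varepsilon$. Solve the equation with $\cK$ truncated at $2\varepsilon$. By \eqref{duh} and the tower property,
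$$\big[\,y(t)-\EE[u(t_1-t)\mid\cF_t]\,\big]_\infty\le C\varepsilon^{1+p}.$$
For large $L$ we have $\varepsilon\le1$ and $C\varepsilon^p\le1$. Then $|y|\le2\varepsilon$, and the truncation has no effect. Moreover,
\begin{equation}\label{stage}
[y(t_1-\tau)]_\infty\le e^{-(R+aL^2/4-C_3L)/\tau}+Ce^{-(1+p)(R-C_3L)/\tau}\le e^{-\vartheta R/\tau}.
\end{equation}
The last inequality holds for all $\tau\in(0,1]$ once $L$ is large, because $R/L\to\infty$ and $R/L^2\to0$ as $L\to\infty$. We fix such an $L$.

\medskip\noindent{\bf Step 3: Iteration.}
Let $\tau_j=(1-\vartheta^{-1})\vartheta^{-j}$ for $j\ge0$, so that $\sum_j\tau_j=1$, and put $\epsilon_0=e^{-R/\tau_0}$. Since $\vartheta R/\tau_j=R/\tau_{j+1}$, inequality \eqref{stage} lets us apply Step 2 on consecutive intervals of lengths $\tau_0,\tau_1,\dots$, going backward from time $1$. This defines a control with $|h|\le1$ on $(0,1)$.

Let $(y,Y)$ be the solution on $[0,1]$ with this control and with $\cK$ truncated at $2$. By uniqueness it agrees with the solutions constructed on the successive intervals. So it solves \eqref{bw}, and $[y(t)]_\infty\to0$ as $t\to0$. By continuity, $y(0)=0$. If $y_T$ is deterministic, then every object in the construction is deterministic and $Y=0$.
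\end{proof}

\subsection{The proofs of Theorems \ref{thF} and \ref{thB}}

\begin{proof}[\bf Proof of Theorem \ref{thB}]
{\bf Step 1: Controllability for large $T$.}
Fix $c_3>0$ with $\gamma+c_3<a\lambda_*$. There is $k_0>0$ such that
\begin{equation}\label{gap}
a\int_GA\nabla v\cdot\nabla\bar v\dx+k_0\int_{G_0}|v|^2\dx\ge(\gamma+c_3)\|v\|_2^2\qquad\text{for all }v\in H_0^1(G;\CC).
\end{equation}
Otherwise we could take normalized counterexamples with $k_0\to\infty$. They would be bounded in $H^1_0$, and a weak limit would have norm one, vanish in $G_0$ and contradict the definition of $\lambda_*$.

Let $T\ge4$ and let $y_T$ be bounded. On $[1,T]$ use the feedback $h=-k_0y$. Theorem \ref{glob} applies with $\Upsilon$ replaced by $(\gamma-k_0\chi_{G_0})y$. It gives a bounded solution with $[y(t)]_\infty\le M_*$ for $1\le t\le T-2$. By Lemma \ref{ito}(a) and \eqref{gap}, the process $e^{-2c_3t}\|y(t)\|_2^2$ is a submartingale. Hence
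$$[y(t)]_2\le Ce^{-c_3(T-t)},\qquad1\le t\le T-2.$$
For $0<\tau\le1$, formulas \eqref{duh} and \eqref{smooth} now yield
$$[y(1)]_\infty\le C\tau^{-n/4}e^{-c_3T}+C\tau,$$
with $C$ independent of $\tau$, $T$ and $y_T$. Choose first $\tau$ small and then $T_1$ large. For every $T\ge T_1$ and every bounded $y_T$ we obtain $[y(1)]_\infty\le\epsilon_0$. Theorem \ref{small} then gives a control on $[0,1]$ with $y(0)=0$. The control and the state are bounded on $[0,T]$, and they are deterministic if $y_T$ is.

\medskip\noindent{\bf Step 2: The critical time.}
If the system is globally null controllable at time $T$, then it is so at any $T'>T$. Indeed, take $h=0$ on $[T,T']$. By Theorem \ref{glob}, $y(T)$ is bounded, so it can be driven to zero on $[0,T]$. Let $T_*$ be the infimum of the times of global null controllability. Step 1 gives $T_*\le T_1$. Theorem \ref{thN}, applied to any nonzero $y_*\in C_c^\infty(G\setminus\overline{G_0})$, gives $T_*>0$.
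\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thF}]
Since $\cF_0$ is trivial, $y_0$ is deterministic. Apply Step 1 of the preceding proof with terminal value $y_0$ and with $\gamma+\sigma^2/2$ in place of $\gamma$, and reverse time. For every $T\ge T_1$, with $T_1$ independent of $y_0$, we obtain bounded deterministic functions $z$ and $k$ such that $z=0$ on $\Sigma$ and
$$z_t=(a+\ii b)\cA z+\cK(z)+\Big(\gamma+\frac{\sigma^2}2\Big)z+\chi_{G_0}k,\qquad z(0)=y_0,\qquad z(T)=0.$$
Put $y=e^{\ii\sigma B}z$ and $h=e^{\ii\sigma B}k$. Since $\cK(y)=e^{\ii\sigma B}\cK(z)$, It\^o's formula shows that $y$ solves \eqref{fw} with $f=\gamma y$, $g=\ii\sigma y$ and $H=0$. Clearly $y(T)=0$.

A solution which has reached zero can be extended by zero. So the times of global null controllability form a half-line, which contains $T_1$. By Theorem \ref{thN}, its endpoint $T_*$ is positive. This completes the proof.
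\end{proof}

\end{document}
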